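# Interior penalty methods for qualified optimal control problems: an exact interiority condition and sharp distances to the state constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines which penalty functions keep the solutions of a penalized optimal control problem away from its state constraints, and by how much. The system is nonlinear, the input lies in a compact convex set, and the state constraints are of class $C^2$ and of arbitrary order. For a convex penalty $\gamma$ of the slack, local minimizers satisfying a linearized Slater condition are strictly interior before the final time, for all such problems, if and only if $\int_0^1|\gamma'(r^2)|\,dr=+\infty$. The bounded penalty $-\sqrt a$ meets this condition. When the Slater condition holds uniformly in the penalty weight $\epsilon$, the slacks are at least of order $\epsilon^2$ for the logarithmic penalty and of order $\epsilon^{2/(2n_g+1)}$ for the penalty $a^{-n_g}$, away from the final time. Both orders are attained. All these statements extend to the whole horizon if the final state is also penalized. Neither convexity of the problem nor regularity of the control is assumed.

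KEY WORDS: optimal control; state constraints; interior methods; strict feasibility; penalty design

## 1. INTRODUCTION

This paper concerns interior point methods (IPMs) for constrained optimal control problems (COCPs). Such methods add to the cost the integral of $\epsilon\gamma(a(t))$, where $a$ is the slack of a constraint and $\gamma$ is a penalty. The penalized problem can be treated as an unconstrained one only if its solutions have positive slacks. For state constraints this is delicate, because a trajectory can touch the boundary at an isolated instant while the integral stays finite.

For input constraints, interiority was established by Bonnans and Guilbaud [1]. For state and input constraints, Malisani, Chaplais and Petit [2, Theorems 1 and 2] proved it when $a\gamma(a)\to+\infty$ as $a\downarrow0$. This covers $\gamma(a)=a^{-n_g}$ with $n_g>1$. The closest later results are those of Malisani [3, 4], who treats the logarithmic penalty under qualification assumptions. These works give positivity of the state slacks, a uniform $L^1$ bound on $\epsilon/a$, and convergence results for the co-states. Combined with the Lipschitz continuity of $a$, the $L^1$ bound yields only $a\geqslant e^{-C/\epsilon}$.

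For partial differential equations, Schiela [5] obtains strict feasibility by matching the singularity of the penalty to the Hölder regularity of the state. Azmi and De Marchi [6] use the same principle, and take lower bounds on the slack as a hypothesis in their curvature estimates.

These arguments for state constraints rely on a modulus of continuity of the slack that is known in advance. They would give much more if $\dot a$ were Lipschitz, as it is for constraints of order at least two. In general, however, $\dot a$ depends on the control, which may jump or chatter.

The purpose of this article is to show that optimality can replace this missing regularity. We obtain a necessary and sufficient condition on $\gamma$, strictly weaker than those of [2–4]. We also replace the bound $e^{-C/\epsilon}$ by the optimal bound $c\epsilon^2$. Both results require a constraint qualification, and require either staying away from the final time or penalizing the final state. Examples show that these two restrictions cannot be removed.

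Our starting point is to compare the minimum condition of Pontryagin at two instants. Comparing optimality conditions at two instants is classical in the regularity theory of optimal controls [7–9], where it is combined with strict convexity or smoothness of the Hamiltonian. We use neither. We deduce instead that the penalty, evaluated along the trajectory, satisfies an approximate Hermite–Hadamard inequality. The passage from such an inequality to approximate midpoint convexity is a known principle [10], and we prove the elementary case that is needed.

Section 2 states the problem and summarizes the results. Section 3 provides the multipliers. Section 4 proves interiority, and Section 5 estimates the distance to the constraints. Section 6 shows that the results are sharp. Sections 7 and 8 give consequences and conclusions. Two auxiliary proofs and a statement of the maximum principle are placed in appendices.

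## 2. NOTATIONS, PROBLEM STATEMENT, AND OUTLINE OF THE RESULTS

The COCP is

$$\min_{u\in\mathcal U\cap\mathcal X}\ J(u)=\int_0^T\ell(x^u,u)\,dt,\qquad \dot x^u=f(x^u,u),\quad x^u(0)=x_0. \tag{1}$$

Here $\mathcal U$ is the set of measurable controls with values in $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_{n_c}\subset\mathbb R^m$. The set $\mathcal X$ consists of the controls whose *slacks*

$$a_i^u(t)=-g_i(x^u(t)),\qquad i=1,\dots,q,$$

are nonnegative on $[0,T]$. The superscript $u$ is omitted when no confusion can arise.

**Assumption 1 (Data).** Each $\mathcal C_j$ is compact and convex, and has $0$ in its interior. The functions $f$ and $\ell$ are $C^1$, and $|f(x,w)|\leqslant D(1+|x|)$ on $\mathbb R^n\times\mathcal C$. The functions $g_i$ are $C^2$, and $\alpha_0=\min_i(-g_i(x_0))>0$.

Compared with [2], this asks slightly more smoothness of $\ell$ and $g_i$, and none of $\partial\mathcal C_j$.

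By Gronwall's lemma, all trajectories stay in a fixed ball. Hence there are $A,L>0$ such that all slacks are bounded by $A$ and are $L$-Lipschitz. With $\delta_0=\min\{T,\alpha_0/(2L)\}$, we have

$$a_i\geqslant\alpha_0/2\quad\text{on }[0,\delta_0]. \tag{2}$$

Let $G_j(w)=\inf\{\lambda\geqslant0: w\in\lambda\mathcal C_j\}$ be the gauge of $\mathcal C_j$. As in [2], $\mathcal U^{\rm strict}$ is the set of controls with $\max_j\operatorname{ess\,sup}_tG_j(u_j(t))<1$. Likewise, $\mathcal X^{\rm strict}$ is the set of controls whose slacks are positive on $[0,T]$.

**Assumption 2 (Penalties).** The state penalty $\gamma:(0,\infty)\to\mathbb R$ is convex and $C^1$, with $k=-\gamma'>0$. The control penalty $\gamma_u:[0,1)\to[0,\infty)$ is convex, nondecreasing and $C^1$, with $\gamma_u(0)=0$. The values $\gamma(0)$, $k(0)$, $\gamma_u(1)$ and $\gamma_u'(1)$ are defined as limits, finite or not.

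The function $k$ is nonincreasing. We set $b(w)=\sum_j\gamma_u(G_j(w_j))$, which is the form of control penalty introduced in [2].

Let $\theta\in\{0,1\}$, and let $m_\theta$ be the Lebesgue measure on $[0,T]$ plus $\theta$ times the Dirac mass at $T$. Thus $\theta=1$ means that the final state is also penalized. For $\epsilon\in(0,1]$, the penalized problem is

$$\min_{u\in\mathcal U\cap\mathcal X}\ K(u,\epsilon)=J(u)+\epsilon\int_0^Tb(u)\,dt+\epsilon\sum_{i=1}^q\int_{[0,T]}\gamma(a_i^u)\,dm_\theta. \tag{3}$$

A *local minimizer* is a control of finite cost that solves (3) within some $L^1$ neighborhood of itself.

**Definition 1 (Qualification).** Let $\eta>0$. A control $u\in\mathcal U\cap\mathcal X$, with trajectory $x$, is *$\eta$-qualified* if there is $v\in\mathcal U$ such that the solution of

$$\dot z=f_x(x,u)z+f(x,v)-f(x,u),\qquad z(0)=0, \tag{4}$$

satisfies $\nabla g_i(x(t))\cdot z(t)\leqslant-\eta$ whenever $a_i(t)\leqslant\eta$. It is *qualified* if this holds for some $\eta>0$.

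The usual Slater conditions imply this property, with a uniform $\eta$.

**Proposition 1 (Sufficient conditions for qualification).**

(a) Suppose that $f$ is affine, the $g_i$ are convex, and $\mathcal U\cap\mathcal X^{\rm strict}\neq\emptyset$. Then all feasible controls are $\eta$-qualified with the same $\eta$.

(b) Let $u$ be feasible. Suppose that, for some $v\in\mathcal U$, the solution of $\dot y=f_x(x,u)y+f_u(x,u)(v-u)$, $y(0)=0$, satisfies $\nabla g_i(x(t))\cdot y(t)<0$ whenever $a_i(t)=0$. Then all feasible controls in an $L^1$ neighborhood of $u$ are $\eta$-qualified with the same $\eta$.

See Appendix A for the proof.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data, on the penalties, on $\eta$, and on the parameters $\delta$ and $\rho$ introduced below. They never depend on $\epsilon$ or otherwise on the minimizer.

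### 2.1. Summary of the contribution

The results are expressed through the nonincreasing function

$$\Psi(d)=\int_0^1k(d+r^2)\,dr,\qquad d\geqslant0.$$

Theorem 1 shows that $\Psi(0)=+\infty$ makes the slacks of qualified local minimizers positive on $[0,T)$, and on $[0,T]$ if $\theta=1$.

Theorem 2 gives $\epsilon\Psi(2a_i(t))\leqslant C$ for $\eta$-qualified local minimizers, away from $T$, and up to $T$ if $\theta=1$. It applies to logarithmic and inverse power penalties with any number of simultaneously active constraints. It applies to every penalty if no two constraints are nearly active at the same time.

Theorem 3 shows that both results are sharp. The table compares the resulting bounds with those that follow from Lipschitz continuity of the slacks.

| $\gamma(a)$ | Bound from Lipschitz continuity | Bound from Theorem 2 | Constraints covered |
|---|---|---|---|
| $a^{-n_g}$, $n_g>0$ | $c\,\epsilon^{1/n_g}$ | $c\,\epsilon^{2/(2n_g+1)}$ | any |
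| $-\log a$ | $e^{-C/\epsilon}$ | $c\,\epsilon^2$ | any |
| $-a^s$, $0<s<1/2$ | none | $c\,\epsilon^{2/(1-2s)}$ | one nearly active at a time |
| $-\sqrt a$ | none | $c\,e^{-C/\epsilon}$ | one nearly active at a time |

For $\gamma(a)=-a^s$ with $1/2<s\leqslant1$, contact with the constraint can occur.

## 3. MULTIPLIERS OF THE PENALIZED PROBLEM

Since interiority is not yet known, we need optimality conditions that allow for contact. The multipliers then have the structure found in [5] for convex problems: the derivative of the penalty, plus a measure carried by the contact set.

**Proposition 2 (Bounded multipliers).** Let $u$ be an $\eta$-qualified local minimizer of (3). There are measures

$$\mu_i=\epsilon k(a_i)\,m_\theta+\nu_i,\qquad \nu_i\geqslant0\ \text{ carried by }\{a_i=0\},\qquad \sum_i\mu_i([0,T])\leqslant R, \tag{5}$$

and a co-state $p$ with $|p|\leqslant C$, such that

$$p(t)=\int_t^T\big(\ell_x+f_x^\top p\big)\,ds+\sum_i\int_{(t,T]}\nabla g_i(x)\,d\mu_i. \tag{6}$$

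Moreover, for almost every $t$, the value $u(t)$ minimizes over $\mathcal C$ the function

$$H(t,w)=\ell(x(t),w)+\epsilon b(w)+p(t)\cdot f(x(t),w). \tag{7}$$

The constant $R$ depends only on the data, the penalties and $\eta$.

The proof is in Appendix C. The next proposition records what the Lipschitz argument of [2, 3] gives.

**Proposition 3 (Consequences of Lipschitz continuity).**

(a) If $\int_0^1\gamma=+\infty$, every feasible control of finite cost belongs to $\mathcal X^{\rm strict}$.

(b) Every $\eta$-qualified local minimizer satisfies $\epsilon\gamma(a_i)\leqslant C$ on $[0,T]$. In particular, $\gamma(a_i(\cdot))$ is finite and continuous, and $u\in\mathcal X^{\rm strict}$ if $\gamma(0)=+\infty$.

*Proof.* If $a_i(t_0)=0$, then $\gamma(a_i(t))\geqslant\gamma(L|t-t_0|)$. All terms of $K$ are bounded below, so (a) follows.

For (b), one of the intervals $[t-T/2,t]$ and $[t,t+T/2]$ lies in $[0,T]$. By (5),

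$$R\geqslant\epsilon\int_0^{T/2}k(a_i(t)+Ls)\,ds\geqslant\frac\epsilon L\big[\gamma(a_i(t))-\gamma(LT/2)\big].\qquad\square$$

The control is handled by the radial contraction used in [2].

**Proposition 4 (Interiority of the control).** If $\gamma_u'(1)=+\infty$, every qualified local minimizer belongs to $\mathcal U^{\rm strict}$.

*Proof.* Let $G=G_j(u_j(t))$. In (7), compare $u(t)$ with the value obtained by multiplying its $j$th block by $\lambda\in(0,1)$. Since $p$ is bounded, we get $\epsilon[\gamma_u(G)-\gamma_u(\lambda G)]\leqslant C(1-\lambda)$. Letting $\lambda\uparrow1$ gives $\epsilon G\gamma_u'(G)\leqslant C$ for almost every $t$. $\square$

## 4. INTERIORITY OF THE STATE BY EXCHANGE OF CONTROL VALUES

In Sections 4 and 5, $u$ is an $\eta$-qualified local minimizer of (3).

### 4.1. The exchange inequality

Let $\mathcal T\subset(0,T)$ be a set of full measure that contains no atom of the $\mu_i$. We choose it so that, at each $t\in\mathcal T$, the state equation holds and $u(t)$ minimizes (7). In particular, $b(u(t))$ is finite on $\mathcal T$.

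**Proposition 5 (Exchange inequality).** Let $I\subset\{1,\dots,q\}$ and $\rho>0$. Let $W\subset[0,T]$ be an interval on which $a_j\geqslant\rho$ for all $j\notin I$. Then, for all $s<t$ in $W\cap\mathcal T$,

$$\sum_{i\in I}\big(\dot a_i(t)-\dot a_i(s)\big)\,\mu_i((s,t))\leqslant C(t-s). \tag{8}$$

The choice $I=\{1,\dots,q\}$, $W=[0,T]$ is always allowed.

*Proof.* Add the inequalities $H(t,u(t))\leqslant H(t,u(s))$ and $H(s,u(s))\leqslant H(s,u(t))$. The terms in $b$ cancel.

Replacing $x(t)$ by $x(s)$, or conversely, in any term involving $\ell$ or $f$ changes that term by at most $C(t-s)$. The terms in $\ell$ therefore cancel up to this error, and we obtain

$$\big(p(t)-p(s)\big)\cdot\big(\dot x(t)-\dot x(s)\big)\leqslant C(t-s). \tag{9}$$

By (6),

$$p(t)-p(s)=-\sum_i\int_{(s,t)}\nabla g_i(x(\tau))\,d\mu_i(\tau)+O(t-s).$$

Since $g_i$ is $C^2$, we have, for $\tau\in(s,t)$,

$$-\nabla g_i(x(\tau))\cdot\big(\dot x(t)-\dot x(s)\big)=\dot a_i(t)-\dot a_i(s)+O(t-s).$$

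Substituting in (9) and using the mass bound in (5) gives (8) with the sum over all indices. Each term with $j\notin I$ has absolute value at most $2Lk(\rho)(t-s)$, so it can be moved to the right-hand side. $\square$

### 4.2. Approximate convexity of the penalty along the trajectory

Define

$$E_I(t)=\epsilon\sum_{i\in I}\gamma(a_i(t)),$$

and write $E$ when $I=\{1,\dots,q\}$. These functions are continuous by Proposition 3(b).

**Proposition 6 (Chord and mean value inequalities).** Let $I$ and $W$ be as in Proposition 5.

(a) Let $[t_1,t_2]\subset W$, and let $\bar a_i$ be the affine function equal to $a_i$ at $t_1$ and $t_2$. Then

$$\epsilon\sum_{i\in I}\int_{t_1}^{t_2}k(a_i)(\bar a_i-a_i)\,dt\leqslant C(t_2-t_1)^2. \tag{10}$$

(b) If $h>0$ and $[t_0-h,t_0+h]\subset W$, then

$$E_I(t_0)\leqslant\frac1{2h}\int_{t_0-h}^{t_0+h}E_I\,dt+Ch, \tag{11}$$

$$2E_I(t_0)\leqslant E_I(t_0-h)+E_I(t_0+h)+Ch. \tag{12}$$

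*Proof.* (a) For $\tau\in(t_1,t_2)$, a direct computation gives

$$\int_{t_1}^\tau\int_\tau^{t_2}\big(\dot a_i(t)-\dot a_i(s)\big)\,dt\,ds=(t_2-t_1)\big(\bar a_i(\tau)-a_i(\tau)\big).$$

Integrate (8) over $t_1<s<t<t_2$ and apply Fubini's theorem. This yields

$$\sum_{i\in I}\int_{(t_1,t_2)}(\bar a_i-a_i)\,d\mu_i\leqslant C(t_2-t_1)^2.$$

On the set carrying $\nu_i$, we have $\bar a_i-a_i=\bar a_i\geqslant0$. Discarding $\nu_i$ therefore gives (10).

(b) By (5), $k(a_i)$ is finite almost everywhere. At such points, convexity gives

$$k(a_i)(\bar a_i-a_i)\geqslant\gamma(a_i)-\gamma(\bar a_i).$$

Also by convexity, $\gamma(\bar a_i)$ lies below the affine function equal to $\gamma(a_i)$ at $t_1$ and $t_2$. Hence (10) implies

$$\frac1{t_2-t_1}\int_{t_1}^{t_2}E_I\,dt\leqslant\frac{E_I(t_1)+E_I(t_2)}2+C(t_2-t_1). \tag{13}$$

For $0<s\leqslant h$, let $F(s)$ be the mean of $E_I$ over $[t_0-s,t_0+s]$. By (13),

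$$sF'(s)=\frac{E_I(t_0-s)+E_I(t_0+s)}2-F(s)\geqslant-Cs.$$

Since $F(0^+)=E_I(t_0)$, integration gives (11). Combining (11) and (13) gives (12). $\square$

### 4.3. A differential inequality

**Proposition 7.** Let $d\geqslant0$ and $B,h_0>0$. Let $M:[0,h_0]\to[0,R]$ be absolutely continuous, with $\inf_{h>0}M(h)/h>0$. Suppose that

$$M'(h)\geqslant\epsilon\,k\Big(d+\frac{Bh^2}{M(h)}\Big)\quad\text{a.e.}$$

Then $\epsilon\Psi(d)\leqslant2\max\{\sqrt{BR},\,R/h_0\}$.

*Proof.* Set $r(h)=h/\sqrt{M(h)}$. This function is positive and locally absolutely continuous on $(0,h_0]$. It satisfies $r(0^+)=0$ and $r(h_0)\geqslant h_0/\sqrt R$. Since $M'\geqslant0$, we also have $r'\leqslant1/\sqrt M$. Therefore

$$\epsilon\,k(d+Br^2)\,r'\leqslant\frac{M'}{\sqrt M}=2\big(\sqrt M\big)'.$$

Integrating over $[h,h_0]$ and letting $h\downarrow0$ gives

$$\epsilon\int_0^{h_0/\sqrt R}k(d+Bs^2)\,ds\leqslant2\sqrt R.$$

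Because $k$ is nonincreasing, the integral is at least $\min\{B^{-1/2},h_0/\sqrt R\}\,\Psi(d)$. $\square$

### 4.4. First main result

**Theorem 1 (Interiority).** Under Assumptions 1 and 2, suppose that

$$\int_0^1|\gamma'(r^2)|\,dr=+\infty. \tag{14}$$

Then every qualified local minimizer $u$ of (3) has positive slacks on $[0,T)$. If $\theta=1$ or $\gamma(0)=+\infty$, then $u\in\mathcal X^{\rm strict}$. If in addition $\gamma_u'(1)=+\infty$, then $u\in\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$.

*Proof.* By Proposition 3(b), we may assume $\gamma(0)<+\infty$. Set $\omega(a)=\gamma(0)-\gamma(a)=\int_0^ak$. Then $ak(a)\leqslant\omega(a)$ for $a>0$.

Suppose that $I=\{i:a_i(t_0)=0\}$ is nonempty for some $t_0\in(0,T)$. The other slacks are bounded away from zero on an interval $W=[t_0-h_0,t_0+h_0]\subset[0,T]$. Proposition 6 thus applies to $I$ and $W$. For $0<h\leqslant h_0$, inequality (12) reads

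$$\epsilon\sum_{i\in I}\big[\omega(a_i(t_0-h))+\omega(a_i(t_0+h))\big]\leqslant Ch.$$

Integrating in $h$ and using $ak(a)\leqslant\omega(a)$, we get

$$\epsilon\sum_{i\in I}\int_{t_0-h}^{t_0+h}k(a_i)\,a_i\,dt\leqslant Ch^2.$$

Adding (10), written on $[t_0-h,t_0+h]$, gives

$$\epsilon\sum_{i\in I}\int_{t_0-h}^{t_0+h}k(a_i)\,\bar a_i\,dt\leqslant Ch^2.$$

All integrands are nonnegative, and $\bar a_i\geqslant a_i(t_0+h)/2$ on $[t_0,t_0+h]$. Fix $i\in I$ and set

$$M(h)=\epsilon\int_0^hk(a_i(t_0+s))\,ds.$$

We have shown that $a_i(t_0+h)M(h)\leqslant Bh^2$ for some $B>0$. Consequently,

$$M'(h)=\epsilon k(a_i(t_0+h))\geqslant\epsilon k\big(Bh^2/M(h)\big)\quad\text{a.e.}$$

Moreover, $\epsilon k(A)h\leqslant M(h)\leqslant R$. Proposition 7 with $d=0$ gives $\Psi(0)<+\infty$, which contradicts (14). Together with (2), this proves positivity on $[0,T)$.

If $\theta=1$, then (5) gives $\epsilon k(a_i(T))\leqslant R$. Since (14) forces $k(0)=+\infty$, we get $a_i(T)>0$. The last assertion follows from Proposition 4. $\square$

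When $u\in\mathcal X^{\rm strict}$, the measures $\nu_i$ vanish. Then (6) and (7) are the optimality conditions of a problem without state constraints.

## 5. DISTANCE TO THE STATE CONSTRAINTS

Fix $\delta\in(0,T)$. Set $T_\theta=T-\delta$ if $\theta=0$, and $T_\theta=T$ if $\theta=1$. We estimate the slacks on $[0,T_\theta]$ in three situations.

### 5.1. Arbitrary penalties and separated constraints

We call the constraints *$\rho$-separated along $u$* if, at every time, at most one slack is less than or equal to $\rho$. This holds if $q=1$. For small $\rho$, it also holds for a two-sided bound on a scalar output.

**Proposition 8.** If the constraints are $\rho$-separated along $u$, then $\epsilon\Psi(2a_i(t))\leqslant C$ for all $i$ and all $t\in[0,T_\theta]$.

*Proof.* Let $t^*\in[0,T_\theta]$ and $d=a_i(t^*)$. Since $\Psi\leqslant k$, we may assume $d<\min\{\alpha_0,\rho\}/2$. Then $t^*>\delta_0$ by (2).

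Set $\Lambda=(1-\theta)d/\delta$. Let $t_0$ be the first minimum point of $a_i(t)+\Lambda(t-t^*)$ on $[t^*,T]$. Then $a_i(t_0)\leqslant d$.

If $\theta=0$, the value of this function at $T$ is at least $d$, its value at $t^*$. Hence $t_0<T$. If $\theta=1$ and $t_0=T$, then $\epsilon\Psi(2d)\leqslant\epsilon k(a_i(T))\leqslant R$, and the proof is complete. We therefore assume $t_0<T$.

Let $h_0=\min\{\delta_0,\delta,\rho/(2L)\}$ and $W=[t_0-h_0,t_0+h_0]\cap[0,T]$. On $W$ we have $a_i\leqslant\rho$, so the other slacks exceed $\rho$. Thus (8) holds on $W$ with $I=\{i\}$.

By the choice of $t_0$, there is a sequence $t_n\downarrow t_0$ in $\mathcal T$ with $\dot a_i(t_n)\geqslant-\Lambda$. Define

$$N(s)=\epsilon\int_0^sk(a_i(t_0-\tau))\,d\tau.$$

Then $\epsilon k(A)s\leqslant N(s)\leqslant\mu_i((t_0-s,t_n))$. Apply (8) to the instants $t_0-s$ and $t_n$, and let $n\to\infty$. This gives

$$-\dot a_i(t_0-s)\leqslant\Lambda+\frac{Bs}{N(s)}\quad\text{for a.e. }s\in(0,h_0),$$

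where $B$ is the constant in (8). Since $\Lambda h_0\leqslant d$, integration yields

$$a_i(t_0-h)\leqslant y(h):=2d+B\int_0^h\frac{s\,ds}{N(s)},\qquad 0\leqslant h\leqslant h_0.$$

Set $M(h)=\epsilon\int_0^hk(y(s))\,ds$. Then $\epsilon k(y(h_0))h\leqslant M(h)\leqslant N(h)\leqslant R$. Because $y$ is increasing, $M$ is concave, so $s/M(s)$ is nondecreasing. It follows that $y(h)\leqslant2d+Bh^2/M(h)$, and hence

$$M'(h)=\epsilon k(y(h))\geqslant\epsilon k\big(2d+Bh^2/M(h)\big).$$

Proposition 7 gives the result. $\square$

### 5.2. The logarithmic penalty

When several constraints are nearly active, (8) controls only a sum, and its terms must be separated.

**Proposition 9.** If $\gamma(a)=-\log a$, then $a_i\geqslant c\epsilon^2$ on $[0,T_\theta]$ for all $i$.

*Proof.* The slacks are positive by Proposition 3(b). Let $0<h\leqslant\epsilon$ and $[t_0-2h,t_0+2h]\subset[0,T]$. Denote by $\langle\cdot\rangle$ the mean over $[t_0-h,t_0+h]$.

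On $[t_0,t_0+2h]$, inequality (10) gives

$$\sum_j\int_{t_0}^{t_0+2h}\frac{\bar a_j}{a_j}\,dt\leqslant2qh+\frac{Ch^2}\epsilon\leqslant Ch.$$

Here $\bar a_j\geqslant a_j(t_0)/2$ on $[t_0,t_0+h]$. The same argument applies to the left of $t_0$. Thus $\langle a_j(t_0)/a_j\rangle\leqslant C$ for every $j$. By Jensen's inequality,

$$D_j:=\log a_j(t_0)-\langle\log a_j\rangle\leqslant C.$$

On the other hand, (11) gives $\sum_jD_j\geqslant-Ch/\epsilon\geqslant-C$. The two bounds together imply $D_i\geqslant-C$ for each $i$. Jensen's inequality and (5) now give

$$\log a_i(t_0)\geqslant-C-\log\langle1/a_i\rangle\geqslant-C+\log\frac{2h\epsilon}R.$$

Hence $a_i(t_0)\geqslant c\,\epsilon h$.

It remains to choose $h$ for a given $t_0\in[0,T_\theta]$. We may assume $a_i(t_0)<\frac12\min\{\alpha_0,\epsilon/R\}$, so that $t_0>\delta_0$. If $\theta=0$, then $T-t_0\geqslant\delta$. If $\theta=1$, then $a_i(T)\geqslant\epsilon/R$ by (5), and so $T-t_0\geqslant\epsilon/(2RL)$. In both cases we can take $h=c\epsilon$. $\square$

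### 5.3. Inverse power penalties

**Proposition 10.** If $\gamma(a)=a^{-n_g}$ with $n_g>0$, then $a_i\geqslant c\,\epsilon^{2/(2n_g+1)}$ on $[0,T_\theta]$ for all $i$.

*Proof.* Let $t^*\in[0,T_\theta]$. It suffices to prove $E(t^*)\leqslant C\epsilon^{1/(2n_g+1)}$.

By Proposition 3(b), $0<E\leqslant\bar E$ for a constant $\bar E$. Set $\Lambda=2(1-\theta)\bar E/\delta$. Let $t_0$ maximize $E(t)-\Lambda|t-t^*|$ on $[0,T]$, and put $E_0=E(t_0)$. Then

$$E(t^*)\leqslant E_0,\qquad E(t)\leqslant E_0+\Lambda|t-t_0|\quad\text{on }[0,T].$$

If $\theta=0$, we also have $\Lambda|t_0-t^*|\leqslant\bar E$, and thus $T-t_0\geqslant\delta/2$.

Let $C_1$ be the constant in (12). The upper bound on $E$ and (12) give

$$E(t_0\pm h)\geqslant E_0-(C_1+\Lambda)h\quad\text{for }0\leqslant h\leqslant\min\{t_0,T-t_0\}.$$

Therefore $E\geqslant E_0/2$ on $[t_0-h_1,t_0+h_1]$, where

$$h_1=\min\Big\{t_0,\ T-t_0,\ \frac{E_0}{2(C_1+\Lambda)}\Big\}.$$

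If $h_1=t_0$, then $E_0\leqslant2E(0)\leqslant C\epsilon$. If $\theta=1$ and $h_1=T-t_0$, then the bound $\epsilon k(a_j(T))\leqslant R$ gives $E_0\leqslant2E(T)\leqslant C\epsilon^{1/(n_g+1)}$. Both estimates are stronger than required.

In the remaining cases, $h_1\geqslant cE_0$. At each point of $[t_0-h_1,t_0+h_1]$, some index $j$ satisfies $\epsilon a_j^{-n_g}\geqslant E_0/(2q)$. Hence, by (5),

$$R\geqslant\epsilon\sum_j\int_{t_0-h_1}^{t_0+h_1}k(a_j)\,dt\geqslant c\,E_0\,\epsilon\Big(\frac{E_0}\epsilon\Big)^{(n_g+1)/n_g}.$$

This gives $E_0^{2n_g+1}\leqslant C\epsilon$. $\square$

### 5.4. Second main result

**Theorem 2 (Distance to the state constraints).** Under Assumptions 1 and 2, let $\epsilon\in(0,1]$ and let $u$ be an $\eta$-qualified local minimizer of (3). Suppose that one of the following holds:

(a) the constraints are $\rho$-separated along $u$;

(b) $\gamma(a)=-\log a$;

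(c) $\gamma(a)=a^{-n_g}$ with $n_g>0$.

Then, with $C$ independent of $\epsilon$ and $u$,

$$\epsilon\int_0^1\big|\gamma'\big(2a_i(t)+r^2\big)\big|\,dr\leqslant C\qquad\text{for all }i\text{ and all }t\in[0,T_\theta]. \tag{15}$$

On this interval, $a_i\geqslant c\epsilon^2$ in case (b), and $a_i\geqslant c\,\epsilon^{2/(2n_g+1)}$ in case (c).

*Proof.* Case (a) is Proposition 8. If $k$ is a multiple of $a^{-\beta}$ with $\beta>1/2$, the substitution $r=\sqrt d\,s$ gives

$$c\,d^{1/2-\beta}\leqslant\Psi(d)\leqslant C\,d^{1/2-\beta}\quad\text{for }0<d\leqslant2A. \tag{16}$$

Cases (b) and (c) then follow from Propositions 9 and 10, with $\beta=1$ and $\beta=n_g+1$ respectively. $\square$

The third row of the table in Section 2.1 follows from (15) and (16) with $\beta=1-s$. The fourth follows from (15) and $\Psi(d)=\frac12\operatorname{arsinh}(d^{-1/2})$.

## 6. SHARPNESS: THREE EXAMPLES

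In this section $\mathcal C=[-1,1]$ and $q=1$. The penalties are arbitrary, subject to Assumption 2.

### 6.1. Contact before the final time

Take $T=3$, either value of $\theta$, and

$$\dot x_1=x_2,\quad\dot x_2=2+u,\quad x(0)=(1,-2),\quad g(x)=-x_1,\quad\ell=(u+\tfrac12)^2.$$

The control $u\equiv1/2$ gives $a\geqslant1/5$. By Proposition 1(a), all feasible controls are $\eta$-qualified with the same $\eta$.

The functional $K(\cdot,\epsilon)$ is strictly convex, lower semicontinuous in $L^2$ by Fatou's lemma, and finite at $u\equiv1/2$. The set $\mathcal U\cap\mathcal X$ is closed, bounded and convex. Hence (3) has a unique minimizer $u$. Let $a$ be its slack and $d_\epsilon=\min a$.

Since $\ddot a\geqslant1$ and $\dot a(0)=-2$, the minimum is attained at some $t_0\in(0,2]$, and

$$a(t)\geqslant d_\epsilon+\tfrac12(t-t_0)^2.$$

Consequently $a(3)\geqslant1/2$, and

$$\int_0^3k(a)\,dt\leqslant2\int_0^3k(d_\epsilon+r^2/2)\,dr\leqslant6\Psi(d_\epsilon).$$

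The control $u^-\equiv-1/2$ has slack $a^-$ with $a^-(4/3)=-1/3$. It is therefore at positive $L^2$ distance from the feasible set. Thus $J\geqslant c_0>0$ on that set.

Suppose $d_\epsilon>0$. Then $u_\lambda=u+\lambda(u^--u)$ is feasible for small $\lambda>0$. We have $J(u_\lambda)=(1-\lambda)^2J(u)$ and, by convexity, $b(u_\lambda)\leqslant b(u)+\lambda\gamma_u(1/2)$. Divide the inequality $K(u_\lambda,\epsilon)-K(u,\epsilon)\geqslant0$ by $\lambda$ and let $\lambda\downarrow0$. This gives

$$2c_0\leqslant3\epsilon\gamma_u(1/2)+\epsilon\int_{[0,3]}k(a)(a-a^-)\,dm_\theta\leqslant C\epsilon\big(1+\Psi(d_\epsilon)\big).$$

Since $\Psi(d_\epsilon)\geqslant k(A+1)>0$, we conclude that

$$d_\epsilon=0\quad\text{or}\quad\epsilon\Psi(d_\epsilon)\geqslant c. \tag{17}$$

### 6.2. Contact at the final time

Take $T=1$, $\theta=0$, and

$$\dot x=u-2,\quad x(0)=2,\quad g(x)=-x,\quad\ell=(u+\tfrac12)^2.$$

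The control $u\equiv1/2$ is strictly feasible. As above, the minimizer exists, is unique, and is $\eta$-qualified with $\eta$ independent of $\epsilon$. Feasibility implies $\int_0^1u\geqslant0$, and hence $J\geqslant1/4$.

Put $d_\epsilon=a(1)$. Since $\dot a\leqslant-1$, we have $a(t)\geqslant d_\epsilon+1-t$. The same variation toward $u^-$ gives

$$d_\epsilon=0\quad\text{or}\quad\epsilon\int_0^1k(d_\epsilon+s)\,ds=\epsilon\big[\gamma(d_\epsilon)-\gamma(d_\epsilon+1)\big]\geqslant c. \tag{18}$$

For the logarithmic penalty, this means $d_\epsilon\leqslant(e^{c/\epsilon}-1)^{-1}$. So the final time must be excluded from Theorem 2 when $\theta=0$.

### 6.3. Contact in the absence of qualification

Take $T=1$. Let $\zeta$ be a smooth function that is nonnegative on $[0,1]$ and has exactly one zero there, located in $(0,1]$. Suppose that $\gamma(\zeta)$ is $m_\theta$-integrable. Then

$$\Gamma(y)=\int_{[0,1]}\big[\gamma(\zeta)-\gamma(\zeta+y)\big]\,dm_\theta$$

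is continuous and increasing on $[0,\infty)$, with $\Gamma(0)=0$. Choose a smooth even function $\varphi$ with $\varphi(0)=0$, positive and nondecreasing on $(0,\infty)$. Take it so small and so flat at $0$ that $\Gamma(\varphi(r))\leqslant r^2$ on $[0,1]$. Consider

$$\dot x_1=1,\quad\dot x_2=u,\quad x(0)=0,\quad g(x)=-\zeta(x_1)-\varphi(x_2),\quad\ell=u^2.$$

Every control is feasible. With $r=\|u\|_{L^2}\leqslant1$, we have $|x_2|\leqslant r$, and so

$$K(u,\epsilon)-K(0,\epsilon)\geqslant r^2-\epsilon\Gamma(\varphi(r))\geqslant(1-\epsilon)r^2.$$

For $\epsilon<1$, the unique global minimizer is therefore $u=0$. Its slack is $\zeta$, which has a zero. Yet all nonzero constant controls lie in $\mathcal X^{\rm strict}$, so the interior approximation hypothesis [2, Assumption 3] holds.

For $\theta=0$, the choice $\zeta(t)=1-t$ is allowed whenever $\int_0^1\gamma<+\infty$. For the logarithm and for bounded penalties, the choice $\zeta(t)=(t-1/2)^2$ is allowed with either value of $\theta$. Hence qualification cannot be dropped from Theorems 1 and 2.

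### 6.4. Third main result

In the next statement, "always" means for all data satisfying Assumption 1 and all $\epsilon\in(0,1]$.

**Theorem 3 (Exactness of the conditions).** Fix $\theta$ and penalties satisfying Assumption 2.

**A.** Qualified local minimizers always have positive slacks on $[0,T)$ if and only if (14) holds. If $\theta=1$, the same equivalence holds on $[0,T]$.

**B.** If $\theta=0$, qualified local minimizers always belong to $\mathcal X^{\rm strict}$ if and only if $\gamma(0)=+\infty$.

**C.** If $\theta=0$, local minimizers, qualified or not, always belong to $\mathcal X^{\rm strict}$ if and only if $\int_0^1\gamma=+\infty$.

**D.** Under (14), the minimal slack in the problem of Section 6.1 satisfies

$$\epsilon\Psi(2d_\epsilon)\leqslant C\qquad\text{and}\qquad\epsilon\Psi(d_\epsilon)\geqslant c.$$

In particular, it is of exact order $\epsilon^2$ for $-\log a$, and of exact order $\epsilon^{2/(2n_g+1)}$ for $a^{-n_g}$.

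*Proof.* Sufficiency in A, B and C follows from Theorem 1 and Proposition 3.

If $\Psi(0)<+\infty$, then (17) forces $d_\epsilon=0$ for small $\epsilon$, with contact at $t_0\leqslant2<T$. If $\gamma(0)<+\infty$, then (18) forces contact at $T$ for small $\epsilon$. If $\int_0^1\gamma<+\infty$, Section 6.3 gives contact. This proves necessity in A, B and C.

For D, Theorem 1 gives $d_\epsilon>0$. The two inequalities are then Theorem 2(a), with $\delta=1$, and (17). The exact orders follow from (16). $\square$

## 7. CONSEQUENCES FOR THE CHOICE OF A PENALTY

No estimate of the optimality gap is given in [2]. With bounded penalties such an estimate is immediate, and Theorem 1 shows that it is compatible with interiority.

**Corollary 1 (Interior solutions with a linear gap).** Under Assumption 1, take $\theta=1$, $\gamma(a)=-\sqrt a$ and $\gamma_u(s)=1-\sqrt{1-s^2}$. Every qualified global minimizer $u$ of (3) belongs to $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$ and satisfies

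$$0\leqslant J(u)-\inf_{\mathcal U\cap\mathcal X}J\leqslant\epsilon\big(n_cT+q(T+1)\sqrt A\big).$$

*Proof.* Here $k(r^2)=1/(2r)$ and $\gamma_u'(1)=+\infty$, so Theorem 1 applies. The estimate follows from the bounds $-\epsilon q(T+1)\sqrt A\leqslant K(v,\epsilon)-J(v)\leqslant\epsilon n_cT$, valid for every feasible $v$. $\square$

With this penalty, the slacks may be exponentially small in $1/\epsilon$. The logarithm with a terminal term avoids this drawback.

**Corollary 2 (Robust feasibility and regularity of the co-state).** Under Assumptions 1 and 2, take $\theta=1$ and $\gamma(a)=-\log a$. Let $u$ be an $\eta$-qualified local minimizer. Then every $v\in\mathcal U$ with $\|v-u\|_{L^1}\leqslant c\epsilon^2$ belongs to $\mathcal X^{\rm strict}$. Moreover, the co-state is $(C/\epsilon)$-Lipschitz on $[0,T)$.

*Proof.* Theorem 2 gives $a_i\geqslant c\epsilon^2$ on $[0,T]$. The first claim follows from the Gronwall estimate $\|x^v-x^u\|_{L^\infty}\leqslant C\|v-u\|_{L^1}$. The second follows from (6), since $\mu_i$ has density $\epsilon/a_i\leqslant C/\epsilon$ on $[0,T)$. $\square$

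## 8. CONCLUSION

For qualified local minimizers, interiority before the final time is governed by the integral (14), whatever the order of the constraints. The penalty does not need to diverge. Under uniform qualification, and away from the final time or with a terminal term, logarithmic and inverse power penalties give the sharp distances of Theorem 2. The worst case already occurs for a double integrator.

Some questions are not settled here. For simultaneously active constraints, Theorem 1 covers every penalty, but the quantitative bound (15) is proved only for the logarithm and inverse powers. The mixed constraints and endpoint equalities allowed in [3, 4] are not treated. Finally, the proofs use the minimization of the Hamiltonian, so they do not apply to trajectories that merely make it stationary.

## APPENDIX A: PROOF OF PROPOSITION 1

(a) Choose $v\in\mathcal U$ and $\eta>0$ with $a_i^v\geqslant2\eta$ for all $i$. Since $f$ is affine, the solution of (4) is $z=x^v-x^u$. By convexity, $\nabla g_i(x^u)\cdot z\leqslant a_i^u-a_i^v$. This is at most $-\eta$ wherever $a_i^u\leqslant\eta$.

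(b) Use the control $v_\lambda=u+\lambda(v-u)$ in (4). Then $z=\lambda y+o(\lambda)$ uniformly on $[0,T]$. By compactness, there are $\lambda,\eta>0$ such that $\nabla g_i(x)\cdot z\leqslant-2\eta$ on $\{a_i\leqslant2\eta\}$.

Now keep the control $v_\lambda$ fixed. By Gronwall's lemma, the trajectory and the solution of (4) depend continuously, in the uniform norm, on the reference control in $L^1$. The required inequality therefore holds with constant $\eta$ near $u$. $\square$

## APPENDIX B: RECALL OF THE MAXIMUM PRINCIPLE

We use the following form of [11, Theorem 9.3.1].

**Theorem 4.** Let $\ell_0$ and $\phi$ be $C^1$, and let $\sigma_1,\dots,\sigma_q$ be continuous on $[0,T]$. Let $u$ be an $L^1$ local minimizer, with finite cost, of

$$\int_0^T\big[\ell_0(x^v,v)+\epsilon b(v)\big]dt+\phi(x^v(T))$$

among the controls $v\in\mathcal U$ satisfying $a_i^v\geqslant\sigma_i$ on $[0,T]$ for all $i$. Then there are $\lambda\geqslant0$ and finite measures $\nu_i\geqslant0$ carried by $\{a_i^u=\sigma_i\}$, not all zero, with the following property. If

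$$p(t)=\lambda\nabla\phi(x(T))+\int_t^T\big(\lambda\,\partial_x\ell_0+f_x^\top p\big)ds+\sum_i\int_{(t,T]}\nabla g_i(x)\,d\nu_i,$$

then, for almost every $t$, the value $u(t)$ minimizes

$$\lambda\big[\ell_0(x(t),w)+\epsilon b(w)\big]+p(t)\cdot f(x(t),w)$$

over $\{w\in\mathcal C:b(w)<\infty\}$.

To obtain this form from [11], one uses the scalar constraint $\max_i(g_i(x)+\sigma_i(t))\leqslant0$ and appends two states. The first integrates the running cost. The second integrates $|v-u|$, so that $u$ gives a $W^{1,1}$ local minimizer. The cited theorem requires only measurability with respect to the control, which allows the term $b$.

## APPENDIX C: PROOF OF PROPOSITION 2

### C.1. Truncation of the penalty

For an integer $N>1/\eta$, let $\gamma_N$ equal $\gamma$ on $[1/N,\infty)$, extended to the left by its tangent at $1/N$. This is a $C^1$ function on $\mathbb R$, and $k_N(a):=-\gamma_N'(a)=k(\max\{a,1/N\})$.

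On $[0,\infty)$, the remainder $\gamma-\gamma_N$ is nonnegative and nonincreasing, and it vanishes on $[1/N,\infty)$. Set $\sigma_i=\min\{a_i^u,1/N\}$. If $a_i^v\geqslant\sigma_i$ for all $i$, then $v$ is feasible and

$$(\gamma-\gamma_N)(a_i^v)\leqslant(\gamma-\gamma_N)(a_i^u).$$

The right-hand side is $m_\theta$-integrable, because $u$ has finite cost. Hence $u$ locally minimizes the cost (3), with $\gamma$ replaced by $\gamma_N$, under the constraints $a_i^v\geqslant\sigma_i$.

Theorem 4 provides a number $\lambda_N$, a co-state $p_N$, and measures $\nu_i^N$ carried by $\{a_i\leqslant1/N\}$. Define

$$\mu_i^N=\lambda_N\epsilon k_N(a_i)\,m_\theta+\nu_i^N.$$

Let $\Phi(s,t)$ be the transition matrix of $f_x(x,u)$. For $t<T$,

$$p_N(t)=\lambda_N\int_t^T\Phi(s,t)^\top\ell_x\,ds+\sum_i\int_{(t,T]}\Phi(s,t)^\top\nabla g_i(x(s))\,d\mu_i^N(s). \tag{19}$$

### C.2. Bound on the multipliers

Let $v$ be given by Definition 1. Replace it by $(1-\kappa)v$, where $\kappa>0$ is small and depends only on the data and $\eta$. Then $b(v)\leqslant C$. The solution $z$ of (4) satisfies $|z|\leqslant C$, and $\nabla g_i(x)\cdot z\leqslant-\eta/2$ on $\{a_i\leqslant\eta\}$.

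Test the minimum condition with $v(t)$ and integrate over $[0,T]$. By (19) and Fubini's theorem,

$$0\leqslant\lambda_N\int_0^T\big[\ell(x,v)-\ell(x,u)+\epsilon b(v)-\epsilon b(u)+\ell_x\cdot z\big]dt+\sum_i\int_{[0,T]}\nabla g_i(x)\cdot z\,d\mu_i^N.$$

Since $b(u)\geqslant0$, the first term is at most $C\lambda_N$. Also, $\mu_i^N(\{a_i>\eta\})\leqslant\lambda_Nk(\eta)(T+1)$. Therefore

$$\frac\eta2\sum_i\mu_i^N(\{a_i\leqslant\eta\})\leqslant C\lambda_N.$$

If $\lambda_N$ were zero, all the multipliers would vanish. We may thus take $\lambda_N=1$. Then $\sum_i\mu_i^N([0,T])\leqslant R$, with $R$ independent of $N$, $\epsilon$ and $u$.

### C.3. Passage to the limit

Along a subsequence, each $\mu_i^N$ converges weakly-$*$ to a measure $\mu_i$, and the mass bound is preserved.

Fix $N_0>1/\eta$. For $N\geqslant N_0$, we have $\mu_i^N\geqslant\epsilon k_{N_0}(a_i)\,m_\theta$, with equality on the relatively open set $\{a_i>1/N_0\}$. Both properties pass to the limit. Letting $N_0\to\infty$ and using monotone convergence gives (5).

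Define $p$ by (19), with $\lambda_N=1$ and with $\mu_i$ in place of $\mu_i^N$. Then $p$ satisfies (6), and $|p|\leqslant C$. Moreover, $p_N(t)\to p(t)$ at every $t<T$ that is not an atom of any $\mu_i$. Outside a countable union of null sets, the minimum condition therefore passes to the limit for all $w$ with $b(w)<\infty$. For the other $w\in\mathcal C$ it holds trivially. $\square$
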